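# Divergence Covering of the Simplex up to Logarithmic Factors: A Lower Bound of Coxeter–Few–Rogers Type at Bounded Radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** Converse bounds for noisy permutation channels are built from *divergence coverings* of the probability simplex. We determine how far these coverings can be improved. Let $N(K,r)$ be the least number of Kullback–Leibler balls of radius $r$ that cover the distributions on $K$ letters, and let $\tau\in(0,1)$ solve $\tau-1-\log\tau=r$. For all $K\ge2$ and $0<r\le r_0$, with constants depending only on $r_0$, we prove
$$
cK^{3/2}(\log K)^{-3-6r}\le (1-\tau)^{K-1}N(K,r)\le CK^{3/2}\log K .
$$
The main contribution is the lower bound. In the same range, the *fractional* covering number has order $K^{1/2}(1-\tau)^{-(K-1)}$. Thus every cover exceeds the best volume bound by a factor $K^{1-o(1)}$, as coverings of Euclidean space by balls do. Consequently, at blocklength $n\ge K\ge3$, the smallest covering term $\log N(K,r)+nr$ exceeds the logarithm of the Shtarkov sum by $\frac32\log K+O(\log\log K)$.

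## I. Introduction

The *noisy permutation channel* of Makur [2] sends a word through a discrete memoryless channel and shuffles the result. It models multipath networks and DNA storage, in which symbols arrive without their order. The receiver learns only an empirical distribution, so the coding limits depend on the geometry of the simplex under Kullback–Leibler (KL) divergence.

Tang and Polyanskiy [3] found the capacity for strictly positive matrices by covering the output distributions with KL balls. Feng et al. [1] used coverings at finite blocklength, and [4] adapted them to the affine hull of the reachable outputs. The converse in [1] rests on a grid from Tang's thesis [5], which gives
$$
N(K,r)\le 7^{K-1}\left(\frac{K-1}{r}\right)^{(K-1)/2}. \tag{1}
$$
The authors of [1] remark that their grid is suboptimal and suggest studying the best set of centers.

Tang [5] also proved bounds of the forms $(c/r)^{(K-1)/2}$ and $(C\log K/r)^{(K-1)/2}$. Compton et al. [6] improved the upper bound for radii below a constant by combining Hellinger covers with ratio covers. At a fixed radius, the published bounds known to us leave a gap exponential in $K$.

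Much more is known in Euclidean space. The optimal density of a covering of $\mathbb R^d$ by equal balls is $O(d\log d)$ by Rogers [7], and at least $cd$ by Coxeter, Few and Rogers [8]. Their lower bound compares Delaunay simplices with a regular simplex. That comparison is unavailable for KL balls of fixed radius, whose shape depends on the center. Moreover, the hard distributions that we use are types with many zero entries, so they lie on the boundary.

For radii $0<r\le r_0$, our contributions are as follows.

- First, we determine the fractional covering number up to a constant factor. This identifies the most that any volume argument can prove.
- Second, we show that every cover is larger than this by a factor $K/\operatorname{polylog}K$. Given a smaller family of centers, we find an uncovered distribution near a typical type.
- Third, we construct covers that match this bound up to logarithmic factors. The coefficient of $\log K$ in $\log N(K,r)$ is therefore exactly $3/2$.
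- Finally, for $n\ge K\ge 3$, we find the limit of the covering term of [1] over all radii and all coverings of the full simplex.

Several ingredients come from earlier work. Our source of types is the tilted Stirling-ratio law of Yang and Barron [9], whose tree-function normalizer also appears in [10]. Barron, Roos and Watanabe [11] studied priors that make $\int e^{-nD(P\|Q)}$ independent of $P$. Clifford and Cosma [12] used the skewed 1-stable law to represent entropy. Shifting Poisson counts is Robbins' device [13], and using Šidák's inequality to find a long vector in an intersection of slabs goes back to Gluskin [14].

Section II gives the model and preliminaries. Section III proves the covering bounds, and Section IV applies them to the covering term. Section V concludes.

### A. Notation

Logarithms are natural. We write $\Delta$ for the simplex of distributions on $K$ letters, $\ell=K-1$, and $|u|=\sum_iu_i$ for $u\in\mathbb R_+^K$. The Euclidean norm is $\|\cdot\|$. We fix $r_0$ and assume $0<r\le r_0$. Positive constants $c,C$ may change from line to line and depend only on $r_0$, as does the meaning of "$K$ large".

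## II. System Model and Preliminaries

### A. Divergence Covering and the Covering Term

The covering number $N(K,r)$ is the least $N$ for which there are $Q_1,\dots,Q_N\in\Delta$ with $\min_jD(P\|Q_j)\le r$ for every $P\in\Delta$. The fractional covering number $N_f(K,r)$ is the infimum of $\mu(\Delta)$ over measures satisfying
$$
\mu\{Q:D(P\|Q)\le r\}\ge1\qquad\text{for every }P\in\Delta .
$$
Clearly $N_f\le N$. A lower bound obtained by dividing the mass of $\Delta$ by the largest mass of a ball, under any measure, is also a lower bound on $N_f$.

Let $K$ be the output alphabet size of the channel and $n$ the blocklength. Keeping one term of the auxiliary distribution $\hat Q=N^{-1}\sum_jQ_j^n$ gives
$$
\log\frac{P^n(y^n)}{\hat Q(y^n)}\le\log N+nr\qquad\text{for all }P,\ y^n. \tag{2}
$$
We call the right side the *covering term*. Up to the normalization by the input alphabet size, it is the bound on $\log E+nD_n$ used in the proof of [1, Theorem 1]. If $\hat Q$ may be arbitrary, the best constant in (2) is the logarithm of the Shtarkov sum [20],
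$$
\mathsf{Sh}(n,K)=\sum_{y^n}\max_PP^n(y^n).
$$

### B. Preliminaries

Define $\tau=\tau(r)\in(0,1)$ and $B=B(r)$ by
$$
\tau-1-\log\tau=r,\qquad B=\frac1{1-\tau},
$$
and put $\tau_0=\tau(r_0)\le\tau$. Differentiation, and the expansion $r=\sum_{j\ge2}B^{-j}/j$, give
$$
-(\log B)'=\tau B^2,\qquad(\log B)''=\tau(1+\tau)B^4,\qquad\frac12\le rB^2\le\frac1{2\tau}. \tag{3}
$$

Let $a_k=k^ke^{-k}/k!$, with $a_0=1$. This sequence is decreasing, has order $(k+1)^{-1/2}$, and satisfies $a_{j+k}\ge a_ja_k$. The tree function $\mathsf T(x)=xe^{\mathsf T(x)}$ obeys $\sum_kk^kx^k/k!=1/(1-\mathsf T(x))$. Since $\tau=\mathsf T(e^{-1-r})$,
$$
\nu(k)=B^{-1}a_ke^{-rk}
$$
is a probability law on $\mathbb Z_+$. For integers $x\ge0$,
$$
a_xe^{-rx}\le\nu\{k\ge x\}\le e^{-rx}. \tag{4}
$$

Let $d(u,z)=u\log(u/z)-u+z$. We use
$$
(\sqrt u-\sqrt z)^2\le d(u,z)\le\frac{(u-z)^2}z,\qquad\sum_id(u_i,\lambda q_i)=|u|\,D\Big(\frac u{|u|}\Big\|Q\Big)+d(|u|,\lambda). \tag{5}
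$$
The Poisson law of mean $z$ is $\pi_z(k)=a_ke^{-d(k,z)}$. For a vector $z$, $\pi_z$ denotes the product law. For $\epsilon\le1/2$, the mixture $Q^\epsilon=(1-\epsilon)Q+\epsilon\cdot\mathrm{Unif}$ satisfies $D(P\|Q^\epsilon)\le D(P\|Q)+2\epsilon$.

We quote four standard results.

1. *Šidák's inequality* [15]. For a centered Gaussian vector $g$, the probability that $|\langle g,y_j\rangle|\le b_j$ for all $j$ is at least the product of the individual probabilities.
2. *The Kolmogorov–Rogozin inequality* [16]. Suppose that $M$ of a collection of independent real variables each put mass at most $1-\gamma$ on every interval of length $w$. Then the sum of the collection puts mass at most $C/\sqrt{\gamma M}$ on every such interval.
3. *Lovász's theorem* [17]. For a finite set system with sets of size at most $s$, the covering number is at most $1+\log s$ times the fractional covering number.
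4. *The skewed 1-stable law* [18, Ch. 1]. There is a variable $Z=e^\xi$ with $\mathbb EZ^u=(u/e)^u$ for all $u\ge0$. The variable $\xi$ has jumps $-x$ with Lévy measure $x^{-2}dx$, $x>0$.

Let $E_u$ be expectation under the law of $Z$ tilted by $Z^u$. For $u>0$ and $s\ge-u$,
$$
E_u(Z/u)^s=e^{d(u+s,u)}\le e^{s^2/u}. \tag{6}
$$
In particular, $\xi$ has mean $\log u$ and variance $1/u$ under $E_u$. The covariance identity for infinitely divisible laws [19, Ch. 3] gives, for bounded Lipschitz $f$,
$$
E_u[(\xi-\log u)f(\xi)]=\int_0^\infty E_u[f(\xi)-f(\xi-x)]\,\frac{e^{-ux}}x\,dx. \tag{7}
$$

## III. Bounds for Divergence Covering

Subsection III-A bounds the variance of the log-likelihood ratio at an arbitrary center. Subsection III-B turns this into a lower bound for every cover. Subsection III-C constructs covers, and Subsection III-D collects the results. In the first two subsections, $K$ is large.

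### A. The Variance at an Arbitrary Center

Set
$$
\Lambda=\log K,\quad\eta=1/\Lambda,\quad\kappa=2\lceil3\log\Lambda\rceil,\quad m=K\,\nu\{k\ge\kappa\},\quad\rho=e^r-2+e^{-r}.
$$
By (4),
$$
m\ge cK\Lambda^{-6r-1/2}. \tag{8}
$$
We will perturb only counts that are at least $\kappa$. Their effect on the divergence is measured by
$$
y(k,z)=1\{k\ge\kappa\}\,\sqrt k\,\log\frac k{e^rz}.
$$
The sum of $y^2$ over coordinates is an analogue of the divergence variance in [1]. The first lemma bounds it by a statistic that does not involve the center.

**Lemma 1.** *There is a function $h:\mathbb Z_+\to\mathbb R$ with $\sup|h|\le\Lambda^C$ such that*
$$
\mathbb E_{\pi_z}\,y(k,z)^2\le\mathbb E_{\pi_z}h(k)+\rho z\qquad\text{for all }z>0, \tag{9}
$$
$$
K\,\mathbb E_\nu[h(k)+\rho k]\le(1+C\eta)\,m. \tag{10}
$$

Lemma 1 is proved in Appendix A. The leading constant $1$ in (10) is essential, since any larger constant would cost a power of $K$ below.

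### B. A Lower Bound for Every Cover

Draw $\mathbf k=(k_1,\dots,k_K)$ from $\nu^K$, and let $A=\{i:k_i\ge\kappa\}$. By (3), $|\mathbf k|$ has mean $t_*=K\tau B^2$ and variance $s_*^2=K\tau(1+\tau)B^4$. Consider the following conditions.

- (G1) $\big||\mathbf k|-t_*\big|\le4s_*$.
- (G2) At least $\tau_0K/2$ coordinates are nonzero, and all are at most $2\Lambda/r$.
- (G3) $|A|\ge m-K^{2/3}$ and $\sum_ih(k_i)\le K\,\mathbb E_\nu h+K^{2/3}$.

Since $\nu\{k\ge1\}=\tau$, Chebyshev's inequality and (4) show that these hold together with probability at least $1/2$.

The interval in (G1) lies in $[t_*/2,2t_*]$, and $s_*\le B\sqrt{2t_*}$. It is therefore covered by at most $CB$ windows $[\lambda-\sqrt\lambda,\lambda+\sqrt\lambda]$ with $|\lambda-t_*|\le4s_*$. Choose $\lambda$ so that
$$
\mathcal G=\big\{\mathbf k:\ \text{(G1)–(G3) hold and }\big||\mathbf k|-\lambda\big|\le\sqrt\lambda\big\}
$$
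has probability at least $c/B$. Let $\mathbb P^*$ be $\nu^K$ conditioned on $\mathcal G$.

For a center $Q$, put $z=\lambda Q^\epsilon$ with $\epsilon=1/(4t_*)$, and define its *score*
$$
S_Q(u)=\sum_id(u_i,z_i)-r|u|.
$$
If $|u|=|\mathbf k|$ for some $\mathbf k\in\mathcal G$, then (5) gives
$$
D(u/|u|\,\|\,Q)\le r\quad\Longrightarrow\quad S_Q(u)\le2. \tag{11}
$$
Also $\nu^K(\mathbf k)=B^{-K}e^{S_Q(\mathbf k)}\pi_z(\mathbf k)$. Hence, for $f\ge0$,
$$
\mathbb E^*f\le CB^{-\ell}\,\mathbb E_{\pi_z}[fe^{S_Q};\mathcal G]. \tag{12}
$$

**Lemma 2.** *For every $Q$ and every real $x$,*
$$
\mathbb P^*[x<S_Q(\mathbf k)\le x+1]\le Ce^xK^{-1/2}B^{-\ell}.
$$

Lemma 2 is proved in Appendix B. It gives the volume bound. To go further, set
$$
L=4\Lambda,\qquad\sigma^2=2L/m,\qquad T=K^{1/10}.
$$
Let $y_Q=(y(k_i,z_i))_i$. Obtain $\tilde y_Q$ from it by replacing with zero every entry whose absolute value exceeds $T$, and put $R_Q=\|y_Q-\tilde y_Q\|_1$. Call $Q$ *regular at* $\mathbf k$ if
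$$
R_Q=0\qquad\text{and}\qquad\|y_Q\|^2\le(1+C_1\eta)m.
$$

**Lemma 3.** *For a suitable constant $C_1$ and every $Q$,*
$$
\mathbb E^*\Big[\exp\Big(-S_Q+\eta R_Q+\frac{\sigma^2}2\|\tilde y_Q\|^2\Big);\ Q\text{ is not regular}\Big]\le K^{-3}B^{-\ell}.
$$

Lemma 3 is proved in Appendix C. We can now state the central estimate.

**Proposition 1.** *For large $K$ and $0<r\le r_0$,*
$$
N(K,r)\ge cK^{3/2}(\log K)^{-3-6r}B^\ell .
$$

Proposition 1 is proved in Appendix D. Perturbing a typical $\mathbf k$ changes each score by a linear term, which depends on the center, plus a convex term common to all centers. The convex term can lift all scores by about $L$. If there are too few centers, Šidák's inequality supplies a perturbation for which no linear term undoes this gain.

### C. Random Centers

The matching construction normalizes a vector of independent tilted copies of $Z$.

**Proposition 2.** *For $K\ge2$ and $0<r\le r_0$, we have $N_f(K,r)\le CK^{1/2}B^\ell$.*

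Proposition 2 is proved in Appendix E. The next lemma, proved in Appendix F, converts a fractional cover into a cover.

**Lemma 4.** *For $K\ge2$ and $0<r\le r_0$,*
$$
N(K,r)\le CK\log K\cdot N_f\big(K,(1-1/K)r\big).
$$

### D. Main Results

**Theorem 1.** *For all $K\ge2$ and $0<r\le r_0$,*
$$
cK^{1/2}B^{K-1}\le N_f(K,r)\le CK^{1/2}B^{K-1}.
$$

*Proof.* The upper bound is Proposition 2. For large $K$, Lemma 2 and (11) show that each ball contains $\mathbf k/|\mathbf k|$ with $\mathbb P^*$-probability at most $CK^{-1/2}B^{-\ell}$. Integrating over a fractional cover gives the lower bound.

For bounded $K$, regard $\mathbf k=0$ as lying in every ball. If $|\mathbf k|=t$ and $\mathbf k/t$ lies in the ball centered at $Q$, then (5) gives $\nu^K(\mathbf k)\le B^{-K}\pi_{tQ}(\mathbf k)$. The set $\{|\mathbf k|\le2t_*\}$ has mass at least $1/2$. The part of it in any one ball has mass at most
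$$
B^{-K}\sum_{t\le2t_*}a_t\le C\sqrt K\,B^{-\ell}.
$$
This suffices when $K$ is bounded. ∎

**Theorem 2.** *For all $K\ge2$ and $0<r\le r_0$,*
$$
cK^{3/2}(\log K)^{-3-6r}B^{K-1}\le N(K,r)\le CK^{3/2}(\log K)\,B^{K-1}.
$$

*Proof.* The lower bound follows from Proposition 1 for large $K$ and from Theorem 1 otherwise. By (3), $-(\log B)'\le1/(2r)$, so $B((1-1/K)r)^\ell\le eB(r)^\ell$. The upper bound now follows from Lemma 4 and Proposition 2. ∎

**Corollary 1.** *Uniformly over $K\ge3$ and $0<r\le r_0$,*
$$
\log N(K,r)=(K-1)\log\frac1{1-\tau}+\frac32\log K+O(\log\log K),
$$
$$
\log\frac{N(K,r)}{N_f(K,r)}=\log K+O(\log\log K).
$$

**Remark 1.** At $r=1$ we have $B\approx1.188$, so $N(K,1)=K^{3/2+o(1)}B^{K-1}$. The grid bound (1) gives $(49\ell)^{\ell/2}$. At the radius $r=1/n$ used in [1], Corollary 1 and (3) give
$$
\log N(K,1/n)=\frac\ell2\log\frac n2+\frac32\log K+O\Big(\log\log K+\frac K{\sqrt n}\Big).
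$$

## IV. The Explicit Limit of the Covering Term

We now optimize (2) over both the centers and the radius.

**Theorem 3.** *For $n\ge K\ge3$, with absolute implied constants,*
$$
\inf_{r>0}\{\log N(K,r)+nr\}=\log\mathsf{Sh}(n,K)+\frac32\log K+O(\log\log K).
$$
*If also $n\ge K^3$, this equals*
$$
\frac\ell2\log\frac{en}\ell+\frac32\log K+O(\log\log K).
$$

*Proof.* Let $\Psi=\min_r\{\ell\log B(r)+nr\}$. By (3), the minimizer satisfies $\ell\tau B^2=n$. It therefore has $\tau>0.38$ and $r<1$. Also $\Psi\le\ell\log B(1)+n\le1.2n$, so every $r>3$ gives
$$
\log N+nr\ge3n\ge\Psi+\tfrac32\log K.
$$
Corollary 1 with $r_0=3$ now shows that the infimum is $\Psi+\frac32\log K+O(\log\log K)$.

Next we show that $\log\mathsf{Sh}(n,K)=\Psi+O(1)$; see [10] for related expansions. Lagrange inversion gives
$$
a_n\mathsf{Sh}(n,K)=e^{-n}[x^n](1-\mathsf T(x))^{-K}=e^{-n}[w^n]\,e^{nw}(1-w)^{-\ell}.
$$
At the minimizer, $e^{-nr}=\tau^ne^{n(1-\tau)}$, so
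$$
a_n\mathsf{Sh}(n,K)e^{-\Psi}=[w^n]\,e^{n\tau(w-1)}\Big(\frac{1-\tau}{1-\tau w}\Big)^\ell=\mathbb P[Y=n].
$$
Here $Y$ is the sum of a Poisson variable of mean $n\tau$ and $\ell$ geometric variables, all independent. Its law is log-concave, with mean $n$ and variance $n(1+\tau)$.

The Poisson summand gives $\mathbb P[Y=n]\le C/\sqrt n$. Jensen's inequality and the usual bound on discrete entropy give
$$
\log\mathbb P[Y=n]\ge-H(Y)\ge-\tfrac12\log\big(2\pi e(2n+\tfrac1{12})\big).
$$
Since $a_n$ has order $n^{-1/2}$, the claim follows.

Finally, $r\ge B^{-2}/2$ implies $\Psi\ge\frac\ell2\log(en/\ell)$. For $n\ge K^3$, the choice $B=\sqrt{n/\ell}$ attains this value up to $O(\ell^{3/2}/\sqrt n)=O(1)$. ∎

**Remark 2.** The bound (1) with $r=1/n$ gives the covering term $\frac\ell2\log(49\ell n)+1$. For $n\ge K^3$, optimization saves $\ell\log\ell+O(\ell)$ nats, and Theorem 3 shows that this is all it can save. The theorem concerns coverings of the full simplex. It does not determine the maximal code size of a particular channel, for which covering a subset may suffice.

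## V. Conclusion

For bounded radii, we determined the divergence covering number up to logarithmic factors and its fractional version up to constants. Their ratio is $K^{1+o(1)}$, as for Euclidean balls. For $n\ge K$, the covering term therefore stays $\frac32\log K+O(\log\log K)$ nats above the Shtarkov bound, even with the best centers.

Three questions remain. The first is the exact power of $\log K$ in Theorem 2. The second is the polynomial factor when $r$ grows with $K$, where our constants are not uniform. The third is the corresponding result for the convex hull of the rows of a given channel matrix.

## Appendix A: Proof of Lemma 1

*Step 1: Laurent polynomial majorants.* For $x>0$, put $w=x-2+1/x$. Then
$$
\log^2x=\int_0^1\frac{\log(1+s(1-s)w)}{s(1-s)}\,ds.
$$
Indeed, both sides vanish at $x=1$. Using $1+s(1-s)w=(1-s+sx)(1-s+s/x)$, both have $w$-derivative $2\log x/(x-1/x)$.

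For odd $p$, replace the logarithm in the integrand by its Taylor polynomial of degree $p$. This gives a Laurent polynomial $M_p(x)=\sum_{|j|\le p}c_{p,j}x^j$ with
$$
0\le M_p(x)-\log^2x\le4^{-p}w^{p+1},\qquad\sum_j|c_{p,j}|\le4p. \tag{13}
$$
Both bounds use $s(1-s)\le1/4$. Note that $M_1=w$.

Put $p(k)=\kappa-1$ for $\kappa\le k\le\Lambda$, and $p(k)=1$ for $k>\Lambda$. Then, for $k\ge\kappa$,
$$
y(k,z)^2\le kM_{p(k)}(e^rz/k).
$$

*Step 2: Removing the center.* For $j\ge-k$,
$$
\pi_z(k)(e^rz/k)^j=\pi_z(k+j)\,\omega_{k,j},\qquad\omega_{k,j}=e^{rj}\frac{(k+j)!}{k!\,k^j}.
$$
Define
$$
H(l)=\sum_{k\ge\kappa,\ |j|\le p(k),\ k+j=l}k\,c_{p(k),j}\,\omega_{k,j},\qquad h(l)=H(l)-\rho l.
$$
Then $\mathbb E_{\pi_z}y^2\le\mathbb E_{\pi_z}H$, which is (9).

For $l>\Lambda+\kappa$, only $M_1$ contributes, and
$$
H(l)=e^rl-2l+e^{-r}(l+1)=\rho l+e^{-r}.
$$
For smaller $l$, use (13) and $\omega_{k,j}\le e^{(r+1)|j|}$, valid for $|j|\le k$. Together these give $\sup|h|\le\Lambda^C$.

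*Step 3: The mean under $\nu$.* Direct substitution in (6) shows that
$$
\nu(k+j)\,\omega_{k,j}=\nu(k)\,E_k(Z/k)^j.
$$
Therefore
$$
\mathbb E_\nu H=\sum_{k\ge\kappa}\nu(k)\,k\,E_kM_{p(k)}(Z/k).
$$
It suffices to show that $kE_kM_{p(k)}(Z/k)\le1+C\eta$ for each $k\ge\kappa$.

If $k>\Lambda$, then $d(k\pm1,k)=1/(2k)+O(k^{-2})$. So (6) gives $kE_kM_1(Z/k)=1+O(1/k)$.

If $\kappa\le k\le\Lambda$, then $kE_k\log^2(Z/k)=1$. With $x=Z/k$ we have $w\le\max(x,1/x)$, so (6) gives $E_kw^\kappa\le2e^{\kappa^2/k}\le2e^\kappa$. By (13), the excess over $1$ is at most $8\Lambda(e/4)^\kappa\le8\eta$. This proves (10). ∎

## Appendix B: Proof of Lemma 2

By (12), it suffices to show that
$$
\pi_z[\mathcal G,\ x<S_Q\le x+1]\le C/\sqrt K .
$$

*Case (a): fewer than $\tau_0K/4$ of the $z_i$ are at least $\tau_0/8$.* The expected number of nonzero counts under $\pi_z$ is then at most $3\tau_0K/8$. By (G2) and Chebyshev's inequality, $\pi_z(\mathcal G)\le C/K$.

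*Case (b): at least $\tau_0K/4$ of the $z_i$ are at least $\tau_0/8$.* Fix such an $i$. Put $w=\lceil\sqrt{z_i}\rceil$ and $\phi(k)=d(k,z_i)-rk$. Consider the $w$ disjoint triples
$$
(k,\ k+w,\ k+2w),\qquad\lfloor z_i\rfloor\le k<\lfloor z_i\rfloor+w.
$$
Since $\phi''(u)=1/u$, the second difference of $\phi$ on each triple is at least $w^2/(k+2w)\ge1/4$. An interval of length $1/10$ therefore misses at least one value of $\phi$ from each triple.

Every integer $l$ in these triples satisfies $d(l,z_i)\le9w^2/z_i\le C$ and $a_l\ge c/w$. Its Poisson mass is thus at least $c/w$. Hence $\phi(k_i)$ puts mass at most $1-c$ on every interval of length $1/10$.

Under $\pi_z$, the score is a sum of independent terms, at least $\tau_0K/4$ of which have this property. The Kolmogorov–Rogozin inequality completes the proof. ∎

## Appendix C: Proof of Lemma 3

We work under $\pi_z$ and drop the subscript $Q$.

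*Step 1: Large entries.* The inequality $e^x-1-x\ge\min(x^2,|x|)/e$ implies
$$
\sqrt k\,|\log(k/z)|\le1+e\,d(k,z)\qquad(k\ge1).
$$
By (G2), on $\mathcal G$ we therefore have
$$
|y_i|\le W_i:=1+e\,d(k_i,z_i)+\sqrt{2r_0\Lambda}.
$$
The Poisson Chernoff bounds give $\pi_z[d(k_i,z_i)\ge x]\le2e^{-x}$. Consequently,
$$
\pi_z[W_i>x]\le Ke^{-x/3},\qquad\mathbb EW_i^2\le C\Lambda. \tag{14}
$$
In particular, $\pi_z[\mathcal G,R>0]\le K^2e^{-T/3}$.

*Step 2: The norm.* The variables $\tilde y_i^2-h(k_i)$ are independent and bounded in absolute value by $2T^2$. By (9), their sum has mean at most $\rho\lambda$. By Hoeffding's inequality, except with probability $e^{-T/8}$,
$$
\|\tilde y\|^2\le\sum_ih(k_i)+\rho\lambda+K^{3/4}.
$$
By (3), $\rho|\lambda-t_*|\le Cr^2B^2\sqrt K\le C\sqrt K$. On $\mathcal G$, conditions (G3), (10) and (8) thus bound the right side by $(1+C_1\eta)m$ for a suitable $C_1$. Hence
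$$
\pi_z[\mathcal G,\ Q\text{ is not regular}]\le2e^{-T/8}. \tag{15}
$$

*Step 3: An exponential moment.* On $\mathcal G$,
$$
e^{2\eta R+\sigma^2\|\tilde y\|^2}\le\prod_i\exp\big(2\eta W_i1\{W_i>T\}+\sigma^2\min(W_i,T)^2\big).
$$
By (8), $\sigma^2\le\Lambda^C/K$, so $\sigma^2T^2\le1$. By (14), each factor has expectation at most
$$
1+2\sigma^2\,\mathbb EW_i^2+e\,\mathbb E[e^{2\eta W_i};W_i>T]\le1+\Lambda^C/K.
$$
The factors are independent, so their product has expectation at most $\exp(\Lambda^C)$.

By Cauchy–Schwarz, (15) and (12), the expectation in the lemma is at most $CB^{-\ell}\exp(\Lambda^C-T/16)$. For large $K$, this is at most $K^{-3}B^{-\ell}$. ∎

## Appendix D: Proof of Proposition 1

Let $Q_1,\dots,Q_N$ be a cover, and put $\Theta=NK^{-1/2}B^{-\ell}$. We may assume $\Theta\le K$, since otherwise there is nothing to prove. Write $S_j,y_j,\tilde y_j,R_j$ for the quantities attached to $Q_j$.

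*Step 1: Choosing a type.* Put $L'=(1+C_1\eta)L=L+4C_1$ and
$$
b_j=S_j(\mathbf k)-\eta R_j+L-15.
$$
Define
$$
\varepsilon_j=\begin{cases}2\exp\big(-b_j^2/(4L')\big)&\text{if }Q_j\text{ is regular at }\mathbf k,\\[2pt]2\exp\big(-b_j+\sigma^2\|\tilde y_j\|^2/2\big)&\text{otherwise.}\end{cases}
$$
For a regular center, completing the square gives
$$
\varepsilon_j\le Ce^{-S_j}\exp\Big(-\frac{(S_j+L-15-2L')^2}{4L'}\Big).
$$
Summing Lemma 2 over unit intervals, and using Lemma 3 for the other centers, we obtain
$$
\mathbb E^*\sum_{j\text{ regular}}\varepsilon_j\le C\Theta\sqrt L,\qquad\mathbb E^*\sum_{j\text{ not regular}}\varepsilon_j\le CK^{-3/2}.
$$
Lemma 2 also gives
$$
\mathbb P^*[\min_jS_j\le-L/2]\le C\Theta e^{-L/2}\le C/K.
$$
By Markov's inequality, we can fix $\mathbf k\in\mathcal G$ such that
$$
\sum_{j\text{ regular}}\varepsilon_j\le C\Theta\sqrt L,\qquad\sum_{j\text{ not regular}}\varepsilon_j\le\frac12,\qquad\min_jS_j>-\frac L2.
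$$
Then $b_j>0$ and $\varepsilon_j\le1/2$ for every $j$. For regular centers this follows from $b_j\ge L/2-15$. For the others it follows from the second inequality.

*Step 2: Choosing a perturbation.* Let $g$ be a centered Gaussian vector with covariance $\sigma^2$ times the identity on the subspace
$$
\Big\{g\in\mathbb R^A:\ \sum_{i\in A}\sqrt{k_i}\,g_i=0\Big\}.
$$
Impose the constraints
$$
|\langle g,\tilde y_j\rangle|\le b_j\quad(1\le j\le N),\qquad|g_i|\le\eta\quad(i\in A). \tag{16}
$$
The variance of $\langle g,\tilde y_j\rangle$ is at most $\sigma^2\|\tilde y_j\|^2$, which is at most $2L'$ for a regular center. So constraint $j$ fails with probability at most $\varepsilon_j$. Each coordinate constraint fails with probability at most $2e^{-\eta^2/(2\sigma^2)}\le1/(2K)$.

By Šidák's inequality and $1-x\ge e^{-2x}$ on $[0,1/2]$, all of (16) holds with probability at least $\exp(-C\Theta\sqrt L-2)$. On the other hand, the chi-square lower tail gives
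$$
\mathbb P\big[\|g\|^2<(1-\eta)\sigma^2(|A|-1)\big]\le\exp\big(-\eta^2(|A|-1)/4\big).
$$
Suppose that
$$
C\Theta\sqrt L+2<\eta^2(|A|-1)/4. \tag{17}
$$
Then some $g$ in the subspace satisfies (16) and $\|g\|^2\ge(1-\eta)\sigma^2(|A|-1)$.

*Step 3: An uncovered distribution.* Put $u_i=k_i+\sqrt{k_i}\,g_i$ for $i\in A$, and $u_i=k_i$ otherwise. Then $|u|=|\mathbf k|$ and $|u_i-k_i|\le\eta k_i$, so $u\ge0$. The definition of the score gives the exact identity
$$
S_j(u)=S_j(\mathbf k)+\langle g,y_j\rangle+\sum_{i\in A}d(u_i,k_i).
$$
By Taylor's theorem, $d(u_i,k_i)\ge(1-\eta)g_i^2/2$. By (G3) and (8), $|A|-1\ge(1-\eta)m$. The last sum is therefore at least
$$
(1-\eta)^3\sigma^2m/2\ge(1-3\eta)L=L-12.
$$
By (16), $\langle g,y_j\rangle\ge-b_j-\eta R_j$. Thus $S_j(u)\ge3$ for every $j$. By (11), no ball contains $u/|u|$, a contradiction.

Hence (17) fails. Since $\eta^2m\to\infty$, we conclude from (8) that
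$$
\Theta\ge c\,\eta^2m/\sqrt L\ge cK\Lambda^{-3-6r}.\qquad∎
$$

## Appendix E: Proof of Proposition 2

*Step 1: The law of a center.* Let $Z_i=e^{\xi_i}$ be independent copies of $Z$. Put $V=\sum_iZ_i$ and $Q=(Z_1,\dots,Z_K)/V$. Expanding the exponential gives $\mathbb E\exp(e^{-s}Z)=B(s)$. Hence, for $s>0$,
$$
\mu_s(\cdot)=B(s)^{-K}\,\mathbb E[\exp(e^{-s}V);\,Q\in\cdot\,]
$$
is a probability measure on $\Delta$. Fix $P$ and write $D=D(P\|Q)$. It suffices to prove
$$
\mu_r\{D\le r\}+\mu_{2r}\{D\le r\}\ge cK^{-1/2}B^{-\ell}. \tag{18}
$$

For $t>0$, let $\mathbb P_t$ tilt each $Z_i$ by $Z_i^{u_i}$, where $u_i=tp_i$. Its density is
$$
\prod_{i:p_i>0}(eZ_i/u_i)^{u_i}=(eV/t)^te^{-tD}.
$$
For $x>0$, (5) gives $(ex/t)^t=e^{x-d(t,x)}\le e^{x-(\sqrt t-\sqrt x)^2}$. Therefore
$$
\int_0^\infty(ex/t)^t\,t^{-1/2}\,dt\le2\sqrt\pi\,e^x.
$$
Taking $x=e^{-s}V$ yields
$$
\mu_s\{D\le r\}\ge\frac{B(s)^{-K}}{2\sqrt\pi}\int_0^\infty\mathbb E_t[e^{-t(s-D)};D\le r]\,\frac{dt}{\sqrt t}. \tag{19}
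$$

*Step 2: A differential inequality.* Fix a smooth nondecreasing $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put
$$
X=t(r-D),\qquad F(t)=\mathbb E_t\psi(X),\qquad J(t)=\mathbb E_t[e^{-X};X\ge0].
$$
We claim that
$$
F'(t)\le C(r+K/t)\,J(t). \tag{20}
$$
The logarithmic derivative of the density of $\mathbb P_t$ is $\sum_{p_i>0}p_i(\xi_i-\log u_i)$. Apply (7) in each coordinate and substitute $x=v/u_i$. This gives $F'(t)=t^{-1}\mathbb E_t[X\psi'(X)]+\mathbb E_tI$, where
$$
I=\sum_{p_i>0}p_i\int_0^\infty\big[\psi(X)-\psi(X-\delta_i(v))\big]\frac{e^{-v}}v\,dv,
$$
$$
\delta_i(v)=v+t\log\big(1-q_i(1-e^{-v/u_i})\big).
$$
The first term of $F'$ is at most $CJ/t$. When $X\le0$, we have $I\le0$. It remains to show that $I\le C(r+K/t)e^{-X}$ when $X>0$, in which case $D<r$.

Put $\theta_i=\min(q_i/p_i,2)$ and $\alpha_i=1-\theta_i$. Then
$$
\delta_i(v)\le v,\qquad\delta_i(v)\le v-\theta_iu_i(1-e^{-v/u_i})\le\alpha_iv+v^2/u_i. \tag{21}
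$$
We have $\sum_{p_i>0}p_i\alpha_i=\sum_i(q_i-2p_i)_+$. Both $(q_i-2p_i)_+$ and $p_i\alpha_i^2$ are at most $C(\sqrt{p_i}-\sqrt{q_i})^2$. Hence, by (5),
$$
\sum_{p_i>0}p_i\alpha_i\le Cr,\qquad\sum_{p_i>0}p_i(\alpha_i^2+1/u_i)\le C(r+K/t). \tag{22}
$$

If $0<X\le2$, monotonicity of $\psi$, Taylor's theorem and (21) bound the bracket in $I$ by
$$
\psi'(X)\alpha_iv+C(\alpha_i^2+1/u_i)v^2.
$$
Integrating and using (22) gives the required bound.

If $X>2$, the bracket is at most $1\{\delta_i(v)>X-1\}$. By (21), this event requires $v>X-1$. It also requires that $\alpha_iv$ or $v^2/u_i$ exceed $(X-1)/2$. The bracket is therefore at most
$$
C\,1\{v>X-1\}\,(\alpha_i^2+1/u_i)\,v^2/X.
$$
Since $\int_{X-1}^\infty ve^{-v}dv=Xe^{1-X}$, (22) again gives the required bound. This proves (20).

*Step 3: Integration.* By (5), $tD\le\sum_id(u_i,Z_i)$. Moreover,
$$
E_ud(u,Z)=E_uZ-u=(u+1)(1+1/u)^u/e-u\le1,
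$$
with value $1/e$ at $u=0$. So $\mathbb E_tD\le K/t$. At $t_1=4K/r$, Markov's inequality gives $\mathbb P_{t_1}[D\le r/2]\ge1/2$, and hence $F(t_1)\ge1/2$.

Put $\gamma=\tau(2r_0)(\log2)/8$ and $t_0=\gamma K/r$. By (3), $B(r)\ge e^{4\gamma}B(2r)$.

*Case (a): $F\ge1/4$ throughout $[t_0,2t_0]$.* Since $F(t)\le\mathbb P_t[D\le r]$, (19) with $s=2r$ gives
$$
\mu_{2r}\{D\le r\}\ge cB(2r)^{-K}e^{-4\gamma K}\sqrt{t_0}\ge cB^{-K}\sqrt{K/r}.
$$

*Case (b): $F(t')<1/4$ for some $t'\in[t_0,2t_0]$.* On $[t',t_1]$ we have $K/t\le Cr$. Integrating (20) gives $\int_{t'}^{t_1}J\,dt\ge c/r$. Then (19) with $s=r$ gives
$$
\mu_r\{D\le r\}\ge\frac{cB^{-K}}{r\sqrt{t_1}}\ge\frac{cB^{-K}}{\sqrt{rK}}.
$$

In both cases, (18) follows from $B\sqrt r\le C$. ∎

## Appendix F: Proof of Lemma 4

Put $r'=(1-1/K)r$ and $\delta=c_1\sqrt r/K^2$, with $c_1\le1$ a small constant. Let $\mathcal F\subset\Delta$ be a maximal $\delta$-separated set for the distance $\|\sqrt P-\sqrt{P'}\|$.

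By (5) and a volume comparison in $\mathbb R^K$, a KL ball of radius $r'$ contains at most $(1+2\sqrt r/\delta)^K$ points of $\mathcal F$. Lovász's theorem therefore covers $\mathcal F$ by at most $CK\log K\cdot N_f(K,r')$ such balls. Replace each center $Q$ by $Q^\epsilon$, with $\epsilon=\min(r,1)/(4K)$. The new centers cover $\mathcal F$ at radius $r-r/(2K)$.

Given $P\in\Delta$, take $P'\in\mathcal F$ within distance $\delta$, and a new center $Q^\epsilon$ covering $P'$. Put $b=\sqrt{Q^\epsilon}$ and
$$
f(x)=\sum_id(x_i^2,b_i^2),
$$
so that $f(\sqrt P)=D(P\|Q^\epsilon)$. Its partial derivatives satisfy
$$
|\partial_if|=4x_i|\log(x_i/b_i)|\le4|x_i-b_i|\max(1,x_i/b_i).
$$
On the segment from $\sqrt{P'}$ to $\sqrt P$, we have $\|x-b\|\le2\sqrt r$. Also $b_i\ge c\sqrt r/K$, so $x_i/b_i\le CK$ and $\|\nabla f\|\le CK\sqrt r$ there. Thus
$$
D(P\|Q^\epsilon)\le r-\frac r{2K}+CK\sqrt r\,\delta\le r
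$$
when $c_1$ is small enough. ∎
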